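# The Limit of Semidefinite and Cutting Plane Bounds for Random Quadratic Programs with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $x^TQx+c^Tx$ over $[0,1]^n$ when $c$ has bounded entries and the entries of the symmetric matrix $Q$ are independent, with a fixed bounded symmetric law of variance $s^2>0$. This covers the test problems of Yajima and Fujie at every fixed density. We prove that the semidefinite bound is $-(\kappa+o(1))sn^{3/2}$ in probability, where $\kappa>2/3$ is given by an explicit Gaussian variational formula. The limit does not change if we add all clique type and cut type inequalities, of every size, and all valid inequalities that involve $o(n)$ variables each. The optimum is at least $-0.6\,sn^{3/2}$ with probability tending to one, so a relative gap above $1/9$ remains. With probability tending to one, any branch and bound method that subdivides boxes and prunes only by these bounds needs $2^{\Omega(n)}$ nodes to reach a tolerance of $1/9$.

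## 1 Introduction

This article concerns random instances of the problem

$$(1.1)\qquad (P)\left|\begin{array}{ll}\text{Minimize} & f(x)=x^TQx+c^Tx\\ \text{Subject to} & x\in[0,1]^n.\end{array}\right.$$

Solving $(P)$ amounts to minimizing $\langle Q,Y\rangle+c^Tx$ over $QP^C_n=\operatorname{conv}\{(x,xx^T)\mid x\in[0,1]^n\}$. For a relaxation $R$ of this set, let $z(R)$ be the minimum of the same function over $R$. The basic semidefinite relaxation is

$$(1.2)\qquad S_n=\{(x,Y)\mid Y\succeq xx^T,\ Y_{jj}\le x_j\ \text{ for all } j\}.$$

Yajima and Fujie [22] strengthened it with inequalities from Padberg's Boolean quadric polytope [15]. Their *clique type* and *cut type* inequalities, which include the triangle inequalities, are the cases $v\in\{0,\pm1\}^n$ of the Boros–Hammer inequalities [5]

$$(1.3)\qquad 2\sum_{i<j}v_iv_jY_{ij}+\sum_jv_j^2x_j-(2a+1)v^Tx+a(a+1)\ge0,\qquad v\in\mathbb Z^n,\ a\in\mathbb Z.$$

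Burer and Letchford [6] showed that every valid inequality of that polytope is valid for $QP^C_n$.

The case for these cuts is experimental. In [22], triangle and eigenvector cuts solved all 200 random problems with $n=20$ or $30$ to within 1%, without branching. Problems of the same kind [20] became the standard benchmark. Anstreicher [1] found the semidefinite bound with product and triangle inequalities to be exact on all but one of 54 such problems with $n\le60$. Theory gives exactness for $n=2$ [2] and particular instances with a gap [6, 23]. It does not say how good the bounds are on a typical large instance.

We answer this question under the following assumption.

**(A)** The entries $Q_{ij}=Q_{ji}$, $i\le j$, are independent copies of a bounded symmetric random variable with variance $s^2>0$, whose law does not depend on $n$. The entries of $c$ are bounded by a constant.

The generator of [22] satisfies (A) at every fixed positive density.

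Let $R_{n,k}$ be the set of $(x,Y)\in S_n$ that satisfy all of (1.3) and have $(x_I,Y_{II})\in QP^C_{|I|}$ whenever $|I|\le k$. Thus $R_{n,k}$ obeys every valid inequality in at most $k$ variables, whether or not it is known. For $k\ge3$ it obeys every cut used in [22].

Let $g$ be a standard normal variable, put $\nu(x)=x(1-x)$, and define

$$(1.4)\qquad \kappa=\sup_u\Big\{2\sqrt{\mathbb E\,u(g)^2}\;\mathbb E[g\,u(g)]+2\sqrt{\mathbb E\,\nu(u(g))}\;\mathbb E\sqrt{\nu(u(g))}\Big\},$$

where $u$ ranges over the measurable functions $\mathbb R\to[0,1]$. We prove that $\kappa>2/3$. A rough quadrature, which we do not use, gives $\kappa\approx0.67$. We write *w.h.p.* for "with probability tending to one as $n\to\infty$".

**Theorem 1.1** *Assume (A). For every $\eta>0$ there is $\delta>0$ such that, w.h.p.,*

$$-\kappa-\eta\le\frac{z(S_n)}{sn^{3/2}}\le\frac{z(R_{n,\delta n})}{sn^{3/2}}\le-\kappa+\eta .$$

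*In particular, if $k=o(n)$ and $R_{n,k}\subseteq R\subseteq S_n$, then $z(R)/(sn^{3/2})\to-\kappa$ in probability.*

**Theorem 1.2** *Assume (A). The optimal value $f^*$ of $(P)$ is w.h.p. at least $-0.6\,sn^{3/2}$. Hence there is $\delta>0$ such that $f^*-z(R_{n,\delta n})>|f^*|/9$ w.h.p.*

**Theorem 1.3** *Assume (A). There are $\delta,\theta>0$ for which the following holds w.h.p. Every branch and bound method that subdivides boxes, and prunes only by the bound from $R_{n,\delta n}$ rescaled to the current box with a relative tolerance $\epsilon\le1/9$, has at least $2^{\theta n}$ leaves.*

So the cuts that close the whole gap in the experiments close a vanishing fraction of it in the limit.

The closest earlier work concerns the symmetric cube $\{\pm1\}^n$, that is, the Sherrington–Kirkpatrick model. Montanari and Sen [14] proved that its semidefinite bound has the same limit as the eigenvalue bound. Ghosh et al. [10] extended this to sum-of-squares relaxations of degree $n^{\Omega(1)}$. Bandeira, Kunisky and Wein [3] proved a similar statement for nonnegative principal component analysis. In these results the limit is the top eigenvalue. On $[0,1]^n$ the optimal $x$ is nontrivial and depends on $Q$, and the limit is a different constant that has to be identified. Nontrivial limits for related semidefinite programs were predicted by non-rigorous methods in [12].

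We borrow several tools:

- the reduction to bounded rank from [14];
- the replacement argument of [7];
- Bolthausen's iteration [4];
- Pastur's resolvent equation [16];
- the use of convex concentration for random matrices [11];
- Krivine's inversion of a Gaussian correlation function [13].

Theorem 1.2 is the usual replica-symmetric estimate. The main new steps are the matching of the two bounds on $z(S_n)$, and a construction of feasible covariance matrices that works for all $x$ simultaneously.

Section 2 fixes notation and solves (1.4). Section 3 bounds $z(S_n)$ and $f^*$ from below. Section 4 constructs a nearly optimal point that survives all the cuts. Section 5 treats branch and bound.

## 2 Basic Results and Notation

Put $W=-Q/(s\sqrt n)$ and $\operatorname{val}(R)=n^{-1}\max\{\langle W,Y\rangle\mid (x,Y)\in R\}$. For closed nonempty $R\subseteq S_n$,

$$(2.5)\qquad z(R)=-sn^{3/2}\operatorname{val}(R)+O(n).$$

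A *GOE matrix* is symmetric with independent centered normal entries, of variance $1/n$ off the diagonal and $2/n$ on it. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The standard normal distribution function and density are $\Phi$ and $\gamma$.

We use three standard facts.

- Both $W$ and a GOE matrix have norm at most 3 w.h.p. [9].
- *Sudakov–Fernique* [21]. If two centered Gaussian processes on a finite set satisfy $\mathbb E(X_a-X_b)^2\le\mathbb E(X'_a-X'_b)^2$ for all $a,b$, then $\mathbb E\max X\le\mathbb E\max X'$.
- *Talagrand* [19]. A convex 1-Lipschitz function $F$ of independent variables in $[-1,1]$ satisfies $\Pr(|F-\mathbb EF|>t)\le C_0e^{-c_0t^2}$, with absolute constants $C_0,c_0>0$.

Let $B_k=\{(x,\tau)\in\mathbb R\times\mathbb R^k\mid |\tau|^2\le\nu(x)\}$. This is a ball of diameter 1, and $B_0=[0,1]$. We regard $\sigma\in B_k^n$ as a matrix with rows $\sigma_j=(x_j,\tau_j)$, and put $H(\sigma)=\langle W,\sigma\sigma^T\rangle$. Then

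$$(2.6)\qquad |H(\sigma)-H(\sigma')|\le2\sqrt n\,\|W\|\,\|\sigma-\sigma'\|_F .$$

**Lemma 2.4** *Let $A\subset B_k$ be a fixed finite set, let $T_n:A^n\to\mathbb R$ be deterministic, and put $Z(W)=\max_{\sigma\in A^n}\{H(\sigma)+T_n(\sigma)\}$. If $W'$ is a GOE matrix, then $\mathbb EZ(W)-\mathbb EZ(W')=o(n)$, and both $Z(W)$ and $Z(W')$ have variance $O(n)$.*

**Proof** The function $Z$ is 2-Lipschitz in each independent entry, so the Efron–Stein inequality gives the variances. The diagonal entries change $\mathbb EZ$ by $O(\sqrt n)$ and can be ignored.

Replace the maximum by $\lambda^{-1}\log\sum_\sigma e^{\lambda(H+T_n)}$, at a cost of at most $n\log|A|/\lambda$. The third derivative of this function in any entry is $O(\lambda^2)$. Exchange the entries of $W$ for those of $W'$ one at a time. The first two moments agree, so Taylor's formula bounds the total change in expectation by $O(n^2\cdot\lambda^2n^{-3/2})$. Take $\lambda=n^{1/6}$. □

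We turn to (1.4). Let $\Delta=\{(\alpha,\beta)\mid0\le\alpha\le\beta\le1\}$. For $q,p\ge0$ and $(\alpha,\beta)\in\Delta$, define

$$(2.7)\qquad \begin{aligned}\psi(h)&=\max_{0\le x\le1}\big\{2hx+\alpha x^2+2\sqrt{p\,\nu(x)}+\beta\nu(x)\big\},\\ U(q,p,\alpha,\beta)&=\mathbb E\,\psi(\sqrt q\,g)-\alpha q-\beta p .\end{aligned}$$

If $p>0$, the function in braces is strictly concave, and its maximizer $X(h)$ lies in $(0,1)$. With $t=2X(h)-1$, stationarity reads

$$(2.8)\qquad 2h+\alpha=(\beta-\alpha)t+\frac{2\sqrt p\,t}{\sqrt{1-t^2}} .$$

Put $\varphi(h)=\sqrt{\nu(X(h))/p}=\sqrt{1-t^2}/(2\sqrt p)$. By (2.8), $t$ is an odd increasing function of $h+\alpha/2$. So $\varphi$ is a decreasing function of $|h+\alpha/2|$. Differentiating (2.8) gives

$$(2.9)\qquad 0<X'(h)\le(1-t^2)\,\varphi(h).$$

**Lemma 2.5**

1. *We have $\kappa>2/3$, and $\kappa_0:=\max_t2\sqrt{\Phi(t)}\,\gamma(t)<0.6$.*
2. *For all $q,p\ge0$, we have $\min_{\Delta}U(q,p,\cdot,\cdot)\le\kappa$.*
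3. *There are $q>0$ and a smooth, strictly increasing Lipschitz function $X:\mathbb R\to(0,1)$ such that $u(g)=X(\sqrt q\,g)$ attains (1.4), and $\mathbb EX(\sqrt q\,g)^2=q$ and $\mathbb EX'(\sqrt q\,g)^2<1$.*

**Proof** The function $\log(\Phi\gamma^2)$ has second derivative at most $-2$. At $t=0.3$ its derivative lies in $(0,0.018)$, and $\Phi\gamma^2<0.08989$. Hence $\Phi\gamma^2\le0.08989\,e^{0.018^2/4}<0.09$ everywhere, and $\kappa_0<0.6$.

For a function $u$, write

$$b(u)=\mathbb E[gu],\quad w(u)=\mathbb E\sqrt{\nu(u)},\quad q(u)=\mathbb Eu^2,\quad p(u)=\mathbb E\nu(u).$$

Define

$$L(u;q,p;\alpha,\beta)=2\sqrt q\,b(u)+2\sqrt p\,w(u)+\alpha(q(u)-q)+\beta(p(u)-p).$$

Let $P(u;q,p)=\min_\Delta L$, and let $\kappa^*$ be the supremum of $P$ over all $u$ and all $q,p\ge0$. The expression in (1.4) is $P(u;q(u),p(u))$, so $\kappa\le\kappa^*$.

The functions $u$ form a weakly compact convex subset of $L^2(\gamma)$. On this set $L$ is concave and norm-continuous, hence weakly upper semicontinuous. The minimax theorem [18] gives $\max_uP=\min_\Delta U$ for each $(q,p)$. Also $P\le2\sqrt q+2\sqrt p+1-q-p$, so $\kappa^*$ is attained. It now suffices to show that $\kappa^*>2/3$, and that a maximizer has $q(u)=q$, $p(u)=p$ and the properties in part 3. Then $\kappa=\kappa^*$, and all three parts follow.

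*The numerical bound.* Take $u(g)=\Phi(g+0.3)$. Comparing a square with the disc of equal area gives Pólya's inequality $4\nu(\Phi(t))\ge e^{-2t^2/\pi}$ [17]. Therefore

$$\mathbb Eu=\Phi(0.3/\sqrt2)>0.5839,\qquad b(u)=\gamma(0.3/\sqrt2)/\sqrt2>0.2758,$$

$$p(u)\ge\frac{e^{-0.18/(\pi+4)}}{4\sqrt{1+4/\pi}}>0.1616,\qquad w(u)\ge\frac{e^{-0.09/(\pi+2)}}{2\sqrt{1+2/\pi}}>0.3840 .$$

Choose $q=0.4223$ and $p=0.1616$. The last two terms of $L$ add up to $\alpha(\mathbb Eu-q-p)+(\beta-\alpha)(p(u)-p)\ge0$. So

$$\kappa^*\ge2(0.6498\cdot0.2758+0.4019\cdot0.3840)>0.667 .$$

*A maximizer $(u,q,p)$ has $q,p>0$.* If $q=0$, the choice $(\alpha,\beta)=(0,1)$ gives $P\le w(u)^2+p(u)\le1/2$. If $p=0$, we may assume $b(u)>0$. The choice $\alpha=\beta=b(u)/\sqrt{\mathbb Eu}\le1$ then gives $P\le2b(u)\sqrt{\mathbb Eu}$. This is at most $\kappa_0$, because $\mathbb Eu=\Phi(t)$ implies $b(u)\le\gamma(t)$. Both cases contradict $\kappa^*>2/3$.

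*Self-consistency.* Let $(\alpha,\beta)$ minimize $U(q,p,\cdot,\cdot)$ over $\Delta$. Then $u$ maximizes $L(\cdot\,;q,p;\alpha,\beta)$, so $u(g)=X(\sqrt q\,g)$ almost everywhere, with $X$ as in (2.8).

Now fix $u$. The function $L$ is concave in $(q,p)$ and affine in $(\alpha,\beta)$. A second use of the minimax theorem gives $(\alpha',\beta')\in\Delta$ with two properties. It minimizes the linear function $\alpha(q(u)-q)+\beta(p(u)-p)$ over $\Delta$, and $(q,p)$ maximizes $L(u;\cdot,\cdot\,;\alpha',\beta')$. The second property and Gaussian integration by parts yield

$$\alpha'=b(u)/\sqrt q=\mathbb EX'(\sqrt q\,g),\qquad \beta'=w(u)/\sqrt p=\mathbb E\varphi(\sqrt q\,g).$$

By (2.9), $0<\alpha'<\beta'$. If $\beta'=1$, then $p=w(u)^2<p(u)$, since $\nu(u)$ is not constant. Decreasing $\beta'$ would then decrease the linear function, which is impossible.

So $(\alpha',\beta')$ is interior to $\Delta$, and the linear function vanishes identically. This means that $q(u)=q$ and $p(u)=p$. Finally, (2.9) gives $\mathbb EX'^2<\mathbb E\varphi^2=p(u)/p=1$. □

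## 3 The Semidefinite Bound

**Lemma 3.6** *Fix $k\ge0$ and $K\in\mathbb R$. For a positive semidefinite matrix $S$ of order $k+1$, put $q=S_{11}$ and $p=\operatorname{tr}S-q$, and let $(h,h')\in\mathbb R\times\mathbb R^k$ have law $N(0,S)$. Suppose that for every such $S$ with $\operatorname{tr}S\le1$ there are $\alpha,\beta\in[0,2]$ with*

$$(3.10)\qquad \mathbb E\max_{(x,\tau)\in B_k}\big\{2hx+2h'^T\tau+\alpha x^2+\beta|\tau|^2\big\}-\alpha q-\beta p\le K .$$

*Then for every $\eta>0$, we have $\max_{\sigma\in B_k^n}H(\sigma)\le(K+\eta)n$ w.h.p.*

**Proof** By (2.6) and Lemma 2.4, we may replace $B_k$ by a finite subset $A$ and assume that $W$ is a GOE matrix. Put $S(\sigma)=\sigma^T\sigma/n$. Cover $A^n$ by cells $\{\sigma\mid\|S(\sigma)-S\|_F\le\varepsilon\}$, whose number does not depend on $n$.

On one cell, compare $H$ with $H'(\sigma)=2\sum_j\zeta_j^T\sigma_j$, where the $\zeta_j$ are independent with law $N(0,S)$. For $\sigma,\sigma'$ in the cell, expansion of the squares gives

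$$\begin{aligned}&\mathbb E(H(\sigma)-H(\sigma'))^2-\mathbb E(H'(\sigma)-H'(\sigma'))^2\\&\quad=2n\big(\|S(\sigma)-S\|_F^2+\|S(\sigma')-S\|_F^2-2\|\sigma^T\sigma'/n-S\|_F^2\big)\le4n\varepsilon^2 .\end{aligned}$$

Add an independent $N(0,2n\varepsilon^2)$ variable to each $H'(\sigma)$. The Sudakov–Fernique inequality shows that, on the cell,

$$\mathbb E\max H\le\mathbb E\max H'+2\varepsilon n\sqrt{\log|A|}.$$

Every $\sigma$ in the cell satisfies $\sum_j(\alpha x_j^2+\beta|\tau_j|^2)\ge n(\alpha q+\beta p-2\varepsilon\sqrt{k+1})$. Maximizing row by row and using (3.10), we get $\mathbb E\max H'\le n(K+2\varepsilon\sqrt{k+1})$. The maximum of $H$ on each cell has variance $O(n)$, as in Lemma 2.4. Take $\varepsilon$ small. □

**Proof of the first claim of Theorem 1.2** Apply Lemma 3.6 with $k=0$ and $\alpha=2t\sqrt q$, where $t\in[0,1]$ makes $\Phi(t)$ as close to $q$ as possible. The left side of (3.10) is

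$$\mathbb E(2h+\alpha)_+-\alpha q=2\sqrt q\,\big(\gamma(t)+t(\Phi(t)-q)\big).$$

This is at most $\kappa_0$ if $q\le\Phi(1)$. Otherwise it is at most $2\gamma(1)<\kappa_0$. Now use $\kappa_0<0.6$ and (2.5). □

The second claim will follow from Theorem 1.1 and $\kappa>2/3$, since $f^*\le0$.

**Theorem 3.7** *For every $\eta>0$, we have $\operatorname{val}(S_n)\le\kappa+\eta$ w.h.p.*

**Proof** *Reduction to bounded rank.* Let $(x,Y)\in S_n$ and $C=Y-xx^T$, so that $C_{jj}\le\nu(x_j)\le1/4$. Let $Z$ have $k$ independent columns with law $N(0,C/k)$. Shrink each row of $Z$ radially, if necessary, to length $\sqrt{C_{jj}}$, and call the resulting matrix $\tau$. Then

$$\mathbb E\|Z-\tau\|_F^2\le\sum_jC_{jj}\,\mathbb E(\chi_k^2/k-1)^2\le n/(2k).$$

Since $\mathbb EZZ^T=C$ and $\mathbb E\|Z\|_F^2\le n/4$, it follows that

$$\operatorname{val}(S_n)\le n^{-1}\max_{\sigma\in B_k^n}H(\sigma)+\|W\|/\sqrt k .$$

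It remains to verify (3.10) with $K=\kappa$, for every $k$ and $S$.

*The case $q<1/4$.* Take $(\alpha,\beta)=(0,1)$. The expression in braces is at most

$$|h'|^2+2hx+2\nu(x)\le|h'|^2+(h+1)^2/2 .$$

So the left side of (3.10) is at most $(q+1)/2<5/8<\kappa$.

*The case $q\ge1/4$.* By Lemma 2.5, choose $(\alpha,\beta)\in\Delta$ with $U(q,p,\alpha,\beta)\le\kappa$. If $p=0$, then $h'=0$ and the left side of (3.10) equals $U$. So let $p>0$. We claim that on $B_k$,

$$(3.11)\qquad 2hx+2h'^T\tau+\alpha x^2+\beta|\tau|^2\le\psi(h)+\varphi(h)\big(|h'|^2-p\big).$$

Indeed, $2h'^T\tau\le\varphi|h'|^2+|\tau|^2/\varphi$. So the left side is at most

$$\varphi|h'|^2+2hx+\alpha x^2+(\beta+1/\varphi)\nu(x).$$

This is concave in $x$, and by (2.8) it is stationary at $x=X(h)$. Its value there is the right side of (3.11).

The vector $h'$ may be correlated with $h$, and we must show that this cannot increase the expectation. By Gaussian regression, $\mathbb E(|h'|^2\mid h)=p+\lambda(h^2-q)$ for some $\lambda\ge0$. So it suffices to prove that

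$$\mathbb E[(g^2-1)\varphi(\sqrt q\,g)]\le0 .$$

The superlevel sets of $g\mapsto\varphi(\sqrt q\,g)$ are intervals centered at $-t$, where $t=\alpha/(2\sqrt q)\in[0,1]$. On such an interval of radius $r$,

$$\int_{-t-r}^{-t+r}(g^2-1)\gamma(g)\,dg=(t-r)\gamma(t-r)-(t+r)\gamma(t+r).$$

This is nonpositive if $r\ge t$. It is also nonpositive if $r<t$, because $\log\frac{t+r}{t-r}\ge2r/t\ge2rt$. Integrating over the levels completes the proof. □

## 4 Cutting Planes

We now build a point $(x,xx^T+C)$ of $R_{n,\delta n}$ with value close to $\kappa$. The vector $x$ supplies the first term of (1.4), and $C$ supplies the second. For $x\in[0,1]^n$ put

$$(4.12)\qquad T(x)=2\Big(\frac1n\sum_j\nu(x_j)\Big)^{1/2}\cdot\frac1n\sum_j\sqrt{\nu(x_j)}\ \le\ \frac12 .$$

### 4.1 Choosing the Vector

**Lemma 4.8** *For every $\eta>0$ there is a finite set $A\subset(0,1)$ such that, w.h.p., some $x\in A^n$ satisfies $x^TWx/n+T(x)\ge\kappa-\eta$.*

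**Proof** The function $T$ is continuous in the maximum norm, uniformly in $n$. By (2.6) and Lemma 2.4, it therefore suffices to find a suitable $x\in[0,1]^n$ when $W$ is a GOE matrix. Take $q$ and $X$ from part 3 of Lemma 2.5.

*A scalar iteration.* Let $g_1,g_2,\ldots$ be independent standard normal variables, and put $x_1=\sqrt q$. Suppose that $x_1,\ldots,x_\ell$ are linearly independent random variables, with $x_j$ a function of $g_1,\ldots,g_{j-1}$. Let $v_1,\ldots,v_\ell$ be their Gram–Schmidt orthonormalization in $L^2$, and define

$$h_\ell=\sum_{j\le\ell}\mathbb E[x_\ell v_j]\,g_j,\qquad x_{\ell+1}=X(h_\ell).$$

The variable $x_{\ell+1}$ depends nontrivially on $g_\ell$, so linear independence persists. We have $\mathbb Eh_jh_\ell=\mathbb Ex_jx_\ell$. By induction, every $h_\ell$ has law $N(0,q)$.

Put $\rho_\ell=\mathbb Ex_\ell x_{\ell+1}$, so that $\rho_1\in[0,q]$. The Hermite expansion of $X(\sqrt q\,\cdot)$ gives $\rho_{\ell+1}=\Psi(\rho_\ell)$, where $\Psi$ is a power series with nonnegative coefficients satisfying

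$$\Psi(q)=q,\qquad \Psi'(q)=\mathbb EX'(\sqrt q\,g)^2<1 .$$

Hence $\rho_\ell\to q$, and $h_\ell-h_{\ell-1}\to0$ in $L^2$. It follows that $2\mathbb E[h_\ell x_\ell]$ tends to $2\mathbb E[\sqrt q\,g\,X(\sqrt q\,g)]$, which is the first term of (1.4) at the maximizer.

*Transfer to the matrix.* Fix a large $\ell$. Take independent standard normal vectors $\mathbf g_1,\ldots,\mathbf g_\ell\in\mathbb R^n$, and apply the functions $x_j$ coordinatewise to obtain vectors $\mathbf x_j$. These vectors are linearly independent w.h.p.

Let $e_1,\ldots,e_\ell$ be their Gram–Schmidt orthonormalization, continued by a fixed rule if a dependence occurs. Then $e_j$ is a function of $\mathbf g_1,\ldots,\mathbf g_{j-1}$. Let $P_j$ project onto the orthogonal complement of $e_1,\ldots,e_j$. If $W'$ is an independent GOE matrix, then

$$W=\sum_{j\le\ell}\frac{P_j\mathbf g_je_j^T+e_j\mathbf g_j^TP_j+\sqrt2\,(e_j^T\mathbf g_j)e_je_j^T}{\sqrt n}+P_\ell W'P_\ell$$

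is a GOE matrix. To see this, condition on $\mathbf g_1,\ldots,\mathbf g_{j-1}$. By rotational invariance, the $j$th term plus $P_jW'P_j$ has the same law as $P_{j-1}W'P_{j-1}$, where $P_0=I$. Apply this for $j=\ell,\ldots,1$.

Take $x=\mathbf x_\ell$, so that $P_\ell x=0$. For $i\le j$, the product $e_i^T\mathbf g_j$ is standard normal. The law of large numbers therefore gives, in probability,

$$\frac{x^TWx}{n}=2\sum_{j\le\ell}\frac{x^T\mathbf g_j}{n}\cdot\frac{x^Te_j}{\sqrt n}+o(1)\ \longrightarrow\ 2\sum_{j\le\ell}\mathbb E[x_\ell g_j]\,\mathbb E[x_\ell v_j]=2\mathbb E[h_\ell x_\ell].$$

Likewise, $T(x)$ tends to the second term of (1.4) at the maximizer. □

### 4.2 Choosing the Covariance Matrix

Fix a finite set $A\subset(0,1)$ and a number $y>0$. For $x\in A^n$ define

$$p=\frac1n\sum_j\nu(x_j),\qquad \varphi_j=\sqrt{\nu(x_j)/p},\qquad \Lambda=\operatorname{diag}(1/\varphi_j).$$

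Then $\frac1n\sum_j\varphi_j^2=1$, and $1/M\le\varphi_j\le M$ for a constant $M$ depending only on $A$. With $\mathrm i=\sqrt{-1}$, put

$$G_0=(\Lambda-\mathrm iy)^{-1},\qquad m=\frac1n\operatorname{tr}G_0,\qquad \omega=\mathrm iy-m,\qquad G=(\Lambda-W-\omega)^{-1}.$$

Jensen's inequality gives

$$(4.13)\qquad \frac1n\sum_j|(G_0)_{jj}|^2=\frac1n\sum_j\frac{\varphi_j^2}{1+y^2\varphi_j^2}\le\frac1{1+y^2},\qquad \operatorname{Im}\omega\ge\frac{y^3}{1+y^2}.$$

Thus $\operatorname{Im}G\succeq0$, and $\|G\|\le1/\operatorname{Im}\omega$ is bounded. Constants in this subsection may depend on $A$, $y$ and the law in (A), but not on $x$ or $n$.

**Lemma 4.9** *Uniformly over deterministic $x\in A^n$, we have $\|\mathbb EG-G_0\|\to0$.*

**Proof** Conjugation by a diagonal sign matrix fixes $\Lambda$ and preserves the law of $W$. So $\mathbb EG$ is diagonal.

Put $m_n=\frac1n\operatorname{tr}G$ and $a_j=(\Lambda_{jj}-\omega-m_n)^{-1}$. The Schur complement formula reads

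$$1/G_{jj}=\Lambda_{jj}-\omega-W_{jj}-w^TG^{(j)}w .$$

Here $w$ is the $j$th column of $W$ without its diagonal entry, and $G^{(j)}$ is the resolvent with row and column $j$ deleted. These two are independent, so $w^TG^{(j)}w-\frac1n\operatorname{tr}G^{(j)}$ has second absolute moment $O(1/n)$. Also $|\operatorname{tr}G^{(j)}-\operatorname{tr}G|\le1/\operatorname{Im}\omega$. Since $G_{jj}$ and $a_j$ are bounded, we get $\mathbb E|G_{jj}-a_j|=O(n^{-1/2})$.

In particular, $e=m_n-\frac1n\sum_ja_j$ has $\mathbb E|e|=O(n^{-1/2})$. When $|e|\le\operatorname{Im}\omega$,

$$\frac1n\sum_j|a_j|^2=\frac{\operatorname{Im}(m_n-e)}{\operatorname{Im}(m_n+\omega)}\le1 .$$

Average the identity $a_j-(G_0)_{jj}=(m_n-m)\,a_j(G_0)_{jj}$ over $j$. The Cauchy–Schwarz inequality and (4.13) give

$$|m_n-m|\le|e|+(1+y^2)^{-1/2}|m_n-m| .$$

So $\mathbb E|m_n-m|\to0$ uniformly, and the lemma follows from the same identity. □

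The vector of Lemma 4.8 depends on $W$. We therefore need a statement that holds for all $x$ at once, and we obtain it by discarding a few coordinates.

**Lemma 4.10** *For every $\varepsilon>0$ there is $\delta>0$ for which the following holds w.h.p. For every $x\in A^n$ there is a set $J$ of at most $\varepsilon n$ indices such that the real and imaginary parts of $(G-G_0)_{II}$ have norm at most $\varepsilon$ whenever $|I|\le\delta n$ and $I\cap J=\emptyset$.*

**Proof** Let $E$ denote either the real or the imaginary part of $G-G_0$. We first show that there are $c_1,C_1>0$ such that, for large $n$, every deterministic $x$ and every deterministic orthogonal projection $\Pi$ of rank $K\ge1$ satisfy

$$(4.14)\qquad \Pr\big(\|W\|\le3,\ |\langle\Pi,E\rangle|>\varepsilon K/2\big)\le C_1e^{-c_1Kn}.$$

The constants may depend on $\varepsilon$, but not on $K$.

Let $\phi(\lambda)$ be the corresponding part of $1/(\lambda-\omega)$, and put $F=\langle\Pi,\phi(\Lambda-W)\rangle$. If $\|W\|\le3$, the spectrum of $\Lambda-W$ lies in $[-3,M+3]$. The functions $1/(\lambda+t)$, $t\ge4$, span a dense subspace of the continuous functions on this interval, because a signed measure annihilating all of them has vanishing moments. Approximate $\phi$ within $\varepsilon/16$ by a linear combination of them. Since $\omega$ stays in a compact subset of the upper half-plane, the number of terms and the coefficients can be bounded uniformly.

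On the convex set $\{\|W\|\le3\}$, each function $\langle\Pi,(\Lambda-W+t)^{-1}\rangle$ is convex and $\sqrt K$-Lipschitz in the Frobenius norm. Extend it to all symmetric matrices with these two properties, and let $\tilde F$ be the resulting linear combination. Then $|F-\tilde F|\le\varepsilon K/16$ when $\|W\|\le3$.

The entries of $W$ are $O(n^{-1/2})$, so Talagrand's inequality, applied to each term, gives

$$\Pr\big(|\tilde F-\mathbb E\tilde F|>\varepsilon K/16\big)\le C_1e^{-c_1Kn}.$$

Since $F/K$ is bounded and $\|W\|\le3$ w.h.p., it follows that $|\mathbb EF-\mathbb E\tilde F|\le(\varepsilon/8+o(1))K$. Lemma 4.9 gives $F-\mathbb EF=\langle\Pi,E\rangle+o(K)$. This proves (4.14).

Now choose $K$ with $c_1K\ge3\log|A|+3$. Then choose $\delta$ with $\delta\log(9e/\delta)\le c_1/3$ and $4K\delta\le\varepsilon$. For each $I$ with $|I|\le\delta n$, fix a $1/4$-net of the unit sphere of $\mathbb R^I$ with at most $9^{|I|}$ points. These nets contain at most $(9e/\delta)^{\delta n}$ vectors in total.

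Call such a set $I$ *bad for $x$* if $\|E_{II}\|>\varepsilon$ for one of the two choices of $E$. A bad set has a net vector $v$ with $|v^TEv|>\varepsilon/2$. Among any $4K$ disjoint bad sets, some $K$ share the choice of $E$ and the sign of $v^TEv$. Their net vectors are orthonormal, and the projection onto their span has $|\langle\Pi,E\rangle|>\varepsilon K/2$.

By (4.14), the probability that $\|W\|\le3$ and some $x$ has $4K$ disjoint bad sets is at most

$$2\,|A|^n\,(9e/\delta)^{\delta nK}\,C_1e^{-c_1Kn}\longrightarrow0 .$$

Finally, let $J$ be the union of a maximal family of disjoint bad sets for $x$. □

### 4.3 Satisfying the Inequalities

**Lemma 4.11** *For every finite $A\subset(0,1)$ there is $\varepsilon_A>0$ with the following property. Let $k\ge1$ and $x\in A^k$. Let $C$ be symmetric with $C_{jj}=\nu(x_j)$, and suppose that its off-diagonal part has norm at most $\varepsilon_A$. Then some random vector in $\{0,1\}^k$ has mean $x$ and covariance $C$.*

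**Proof** Put $t_j=\Phi^{-1}(x_j)$. For standard normal variables $Z_i,Z_j$ with correlation $\rho$, the indicators of $Z_i\le t_i$ and $Z_j\le t_j$ have covariance $\gamma(t_i)\gamma(t_j)\rho+O(\rho^2)$. This is a smooth function of $\rho$ near 0, and only finitely many such functions occur. So for small $\varepsilon_A$, the covariance equals $C_{ij}$ at some

$$\rho_{ij}=\frac{C_{ij}}{\gamma(t_i)\gamma(t_j)}+O(C_{ij}^2),\qquad i\ne j .$$

The first terms form a matrix of norm $O(\varepsilon_A)$. The error terms have absolute row sums $O(\varepsilon_A^2)$, since $\sum_{j\ne i}C_{ij}^2\le\varepsilon_A^2$. Hence $(\rho_{ij})$, with unit diagonal, is positive definite when $\varepsilon_A$ is small. Threshold a normal vector with this covariance matrix. □

**Theorem 4.12** *For every $\eta\in(0,1)$ there is $\delta>0$ such that $\operatorname{val}(R_{n,\delta n})\ge\kappa-5\eta$ w.h.p.*

**Proof** Take $A$ and $x$ from Lemma 4.8, and choose $y$ with $(1+y^2M^2)^{-2}\ge1-\eta$. Let $\varepsilon>0$ be small in terms of $A$, $y$ and $\eta$, and take $\delta$ and $J$ from Lemma 4.10. We may assume that $\|W\|\le3$ and $\delta n\ge1$.

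*The objective.* Put $C'=(p/y)\operatorname{Im}G\succeq0$. We have $WG=(\Lambda-\omega)G-I$. The entries $G_{jj}$ are bounded, and they are within $2\varepsilon$ of $(G_0)_{jj}$ outside $J$. Therefore

$$\frac1n\operatorname{tr}(WG)=\frac1n\operatorname{tr}\big((\Lambda-\omega)G_0\big)-1+O(\varepsilon)=m^2+O(\varepsilon).$$

Moreover,

$$\frac py\operatorname{Im}(m^2)=2p\Big(\frac1n\sum_j\frac{\varphi_j}{1+y^2\varphi_j^2}\Big)\Big(\frac1n\sum_j\frac{\varphi_j^2}{1+y^2\varphi_j^2}\Big)\ge(1-\eta)\,T(x).$$

Let $C''\succeq0$ be obtained from $C'$ by setting the rows and columns in $J$ to zero. The difference has bounded norm and rank at most $2\varepsilon n$. So for small $\varepsilon$,

$$\langle W,C''\rangle/n\ge T(x)-2\eta .$$

*The point.* Since $(p/y)\operatorname{Im}(G_0)_{jj}\le\nu(x_j)$, we have $C''_{jj}\le(1+\eta)\nu(x_j)$ for small $\varepsilon$. Let $C$ have the off-diagonal entries of $(1-\eta)C''$ and the diagonal entries $\nu(x_j)$. Then

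$$C\succeq\eta^2\operatorname{diag}(\nu(x_j)).$$

Put $Y=xx^T+C$, so that $(x,Y)\in S_n$ and $Y_{jj}=x_j$. The diagonal of $W$ contributes $O(\sqrt n)$ to the objective. Hence $\langle W,Y\rangle/n\ge\kappa-4\eta-o(1)$.

*Inequalities in few variables.* If $|I|\le\delta n$, the off-diagonal part of $C_{II}$ has norm at most $2p\varepsilon/y$. This is at most $\varepsilon_A$ for small $\varepsilon$. By Lemma 4.11, $(x_I,Y_{II})$ is a convex combination of points $(b,bb^T)$ with $b\in\{0,1\}^I$. So it lies in $QP^C_{|I|}$, and (1.3) holds whenever $v$ has at most $\delta n$ nonzero entries.

*The remaining inequalities.* Because $Y_{jj}=x_j$, the left side of (1.3) equals

$$v^TCv+(v^Tx-a)(v^Tx-a-1).$$

The second term is at least $-1/4$. If the integer vector $v$ has more than $\delta n$ nonzero entries, the first term is at least $\eta^2\delta n\min_A\nu$, which exceeds $1/4$ for large $n$. □

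Theorems 3.7 and 4.12, together with (2.5), prove Theorem 1.1. This also completes the proof of Theorem 1.2.

## 5 Algorithms

We first specify the methods covered by Theorem 1.3. For a box $D=\prod_j[l_j,r_j]\subseteq[0,1]^n$, the substitution $x_j\mapsto l_j+(r_j-l_j)x_j$ induces an affine map on pairs $(x,Y)$. Let $R(D)$ be the image of $R_{n,\delta n}$ under this map. A run of the method ends with a finite cover of $[0,1]^n$ by boxes, called its leaves. Each leaf $D$ must satisfy

$$(5.15)\qquad f(\bar x)-\epsilon|f(\bar x)|\le z(R(D))$$

for some feasible point $\bar x$. This is the pruning rule of [22], with a stronger relaxation. The choice of branching variables, branching points and incumbents is unrestricted.

Cuts inherited from a larger box add nothing, because $R(D)$ shrinks with $D$. This is clear for the semidefinite and local conditions. For (1.3), the substitution is an average of substitutions that keep each variable or fix it at 0 or 1, and these preserve the family (1.3).

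**Proof of Theorem 1.3** Choose $\eta,\theta>0$ with $\kappa-\eta-6\sqrt\theta>2/3$. Take $\delta$ such that $\operatorname{val}(R_{n,\delta n})\ge\kappa-\eta$ w.h.p. We work on the event that this inequality holds, that $\|W\|\le3$, and that $f^*\ge-0.6\,sn^{3/2}$.

Suppose that a run has fewer than $2^{\theta n}$ leaves. Then some leaf $D$ contains more than $2^{(1-\theta)n}$ vertices of the cube. A proper subinterval of $[0,1]$ contains at most one of the points 0 and 1. So $D$ has fewer than $\theta n$ sides different from $[0,1]$.

Let $(x,Y)$ attain $\operatorname{val}(R_{n,\delta n})$, and write $Y=\sigma\sigma^T$ with rows $\sigma_j=(x_j,\tau_j)\in B_n$. The image of this point in $R(D)$ has rows

$$\sigma'_j=\big(l_j+(r_j-l_j)x_j,\ (r_j-l_j)\tau_j\big)\in B_n .$$

Fewer than $\theta n$ rows change, and each moves by at most 1. By (2.6), $\operatorname{val}(R(D))\ge\kappa-\eta-6\sqrt\theta$. So $z(R(D))<-\frac23sn^{3/2}$ for large $n$.

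For $\epsilon\le1/9$, the left side of (5.15) is at least $-\frac{10}9\cdot0.6\,sn^{3/2}=-\frac23sn^{3/2}$. This contradicts (5.15). □

We can now describe the asymptotic behavior of the strategies compared in [22]. The three that use eigenvector cuts (`diag`, `cut2` and `cut3`) all have the limit $-\kappa$ when separation is carried to completion. The two that do not (`cut0` and `cut1`) give bounds of order $-n^2$. Indeed, the point with $x_j=Y_{jj}=1/2$ and $Y_{ij}=1/4-\operatorname{sign}(Q_{ij})/12$ for $i\ne j$ satisfies all product and triangle inequalities. At fixed density, the density affects the limit in Theorem 1.1 only through the scale $s$.

These results are asymptotic, and we have not tried to make $\delta$ or $\theta$ large. They do not conflict with the experiments at $n\le60$, but they show that those experiments do not extrapolate. They do not cover densities tending to zero, range reduction by optimality conditions, or higher levels of the sum-of-squares hierarchy. Whether a fixed higher level improves on $\kappa$ is left open.
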